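# Playing the Percentages: The Optimal Distribution of the Coverage Depth for Many Large Files in DNA Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNA archive holds $m$ files of $k$ strands each, encoded into $mn$ strands, and is read by uniform sampling with replacement. Abraham, Gabrys, and Yaakobi asked for the distribution of the number of reads needed to retrieve $a$ of the files. We determine all optimal distributions for the worst-case request when $k,m\to\infty$, $a$ is fixed, the rate $R=k/n$ stays away from 1, and the strand alphabet has at least $mn$ elements. After centering and scaling, they are exactly the laws of $\max_{i\le a}y(Z_i)$, where the $Z_i$ are independent standard Gaussians and $y$ is nondecreasing and 1-Lipschitz with $\mathbb E\,y(Z_1)=0$. Each law is attained by a code built from Reed–Solomon codes. The converse also covers nonlinear codes whose recovery sets do not depend on the data. In particular, the least number of noiseless reads that serves each request with probability $\Phi(z)^a$ is

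$$mn\ln\frac1{1-R}-\big(\mathbb E(Z_1-z)_++o(1)\big)\,m\sqrt{\frac{k}{1-R}},$$

which is less than a global MDS code needs. In contrast, for fixed $m$, a limiting rate in $(0,1)$, noiseless reads, and failure probability below $1/m$, a global MDS code is optimal up to $o(\sqrt k)$ reads.

## I. Introduction

Archival data is accumulating quickly, and synthetic DNA is a candidate medium for it because it is dense and long-lived. The data is written as short strands that are kept, unordered, in a container. A sequencer reads it back by returning copies of randomly chosen strands. The cost and latency of retrieval therefore depend on the number of reads, known after normalization as the *coverage depth*.

Bar-Lev et al. [2] asked how far coding can reduce this number. Abraham, Gabrys, and Yaakobi [1] extended the question to a container of $m$ files, of which the user wants $a$. They compared a local MDS code on each file, a global MDS code, and a partial MDS code, and found that the ranking depends on the criterion. For two files, the local scheme has a smaller expectation than the global one. In their simulations, however, the global scheme needs the fewest reads at the confidence levels 90%, 95%, and 99%. They left the study of the probability distribution as future work. The distribution is what matters whenever a sequencing run has to be sized in advance.

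We solve the corresponding optimization problem over all codes, for many large files and rates bounded away from 1. On the natural scale, the retrieval time of one file is a standard Gaussian $Z$ under the local scheme and the constant 0 under the global scheme. Over a large enough alphabet, the optimal laws are exactly the mean-zero monotone contractions $y(Z)$ of the Gaussian. One such function governs requests of every fixed size. This yields the optimal coverage depth at each confidence level, including the term of order $m\sqrt k$. It also yields a single inequality that decides whether several confidence requirements can be met together. These results hold as well in the noise model of [2], where a strand must be read a fixed number of times.

For a given MDS scheme, the question is a coupon collector's problem. A general code offers no such counter, since one strand may help many files in ways that depend on all the other reads. Our converse divides the missing entropy among the files and shows that each file's share obeys a Gaussian isoperimetric inequality with the sharp constant.

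Section II gives the model, earlier work, and the main theorem. Section III constructs the codes, and Section IV proves the converse. Section V derives the optimal coverage depth at given confidence levels and compares the schemes. Section VI treats a fixed number of files, where the preference of [1] for the global scheme turns out to be asymptotically correct against all codes at high confidence.

## II. Definitions, Problem Statement, Related Work

### A. Definitions

Let $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Throughout, $Z$ is a standard Gaussian with density $\varphi$ and distribution function $\Phi$, and $Q=1-\Phi$.

A strand of length $\ell$ is identified with an element of $\mathbb F_q$, where $q=4^\ell$. The data consists of files $U_1,\dots,U_m\in\mathbb F_q^k$. Put $K=mk$, $N=mn$, and $R=k/n$. A *code* $\mathcal C$ is an injective map, not necessarily linear, from the data to the stored strands $(X_1,\dots,X_N)\in\mathbb F_q^N$. A set $S\subseteq[N]$ *recovers* file $i$ if $X_S=(X_j)_{j\in S}$ determines $U_i$ for all values of the data. For linear codes this is the definition in [1].

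Reads are independent and uniform on $[N]$. A strand is *available* once it has been read $t$ times, where $t\ge1$ is fixed. The case $t=1$ is the noiseless model of [1], and larger $t$ models noise as in [2]. For $F\subseteq[m]$, let $\nu_F(\mathcal C)$ be the number of reads until the available strands recover every file in $F$.

The *large-archive regime* is any sequence of parameters with

$$k\to\infty,\qquad m\to\infty,\qquad \limsup R<1 .$$

No relation between $m$ and $k$ is assumed, and $R$ may tend to 0. Outside Section VI, all our limits are taken along such a sequence.

Let $\alpha(c)=\Pr[\mathrm{Poisson}(c)\ge t]$, and let $c_0$ solve $\alpha(c_0)=R$. Define

$$\sigma=\sqrt{k(1-R)},\qquad \mu=Nc_0,\qquad \Delta=\frac{m\sigma}{\alpha'(c_0)} .$$

For $t=1$ these give $\mu=mn\ln\frac1{1-R}$ and $\Delta=m\sqrt{k/(1-R)}$.

### B. Problem Statement

As in [1], a code is judged by its worst request. Set

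$$P_{\mathcal C}(a,x)=\min_{|F|=a}\Pr[\nu_F(\mathcal C)\le\mu+x\Delta].$$

**Problem 1.** Find the limits of $P_{\mathcal C}(a,x)$, as functions of $a$ and $x$, that cannot be improved by any sequence of codes.

**Problem 2.** For $0<\epsilon<1$, find the least $r$ for which some code has $\Pr[\nu_F(\mathcal C)>r]\le\epsilon$ for all $F$ with $|F|=a$. We denote it by $T_\epsilon(n,k;m,a)$.

### C. Previous Results

MDS codes are optimal when the whole archive is requested [2]. For one file, the optimal worst-case expectation is shown in [1] to lie between $k(m+1)/2$ and $mn(H_n-H_{n-k})$, where $H_n$ is the harmonic number. The confidence levels in [1] are estimated for three schemes, by simulation and by a normal approximation.

Most later work concerns expectations. For $k=1$, constructions reach $\frac{\pi^2}{12}m$ reads [3] and about $0.7869m$ reads [4] asymptotically, and symmetric linear ensembles need $\frac\pi4m$ [5]. The trade-off between the expected retrieval times of different files is studied in [6], [7], and requests for arbitrary sets of strands in [8].

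The distribution of the retrieval time of a single strand is studied in [9]. In [4], Sanghavi's results on LT codes [10] are used to obtain the number of reads at a given success probability, for binary fully symmetric codes under peeling decoding. To our knowledge, the optimal distributions over all codes were not known for requests of a proper subset of the files.

### D. Main Result

**Definition 1.** A *profile* is a nondecreasing 1-Lipschitz function $y:\mathbb R\to\mathbb R$ with $\mathbb E\,y(Z)=0$.

**Theorem 1.** In the large-archive regime, the following hold.

**(a)** For every sequence of codes there is a profile $y$ such that

$$\liminf P_{\mathcal C}(a,x)\le\Pr[y(Z)\le x]^a\qquad\text{for all }a\ge1,\ x\in\mathbb R .$$

**(b)** If $q\ge mn$, then for every profile $y$ there is a sequence of systematic linear codes such that

$$P_{\mathcal C}(a,x)\to\Pr[y(Z)\le x]^a$$

for all $a\ge1$ and all $x$ with $\Pr[y(Z)=x]=0$.

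All the variables $y(Z)$ have the same mean, so none of them stochastically dominates another. The profiles therefore form the complete answer to Problem 1.

We first replace reads by independent erasures. Let $u(x)=(k+\sigma x)/n$, and let $S_x\subseteq[N]$ contain each strand independently with probability $u(x)$. Let $p_F(x)$ be the probability that $S_x$ recovers every file in $F$.

**Lemma 1.** For fixed $x$ and $\eta>0$, uniformly over codes and requests,

$$p_F(x-\eta)-o(1)\le\Pr[\nu_F\le\mu+x\Delta]\le p_F(x+\eta)+o(1).$$

*Proof.* The number $c_0$ is bounded. Since $e^{-c}c^t/t!\le\alpha(c)\le c^t/t!$ and $c\alpha'(c)=te^{-c}c^t/t!$, we have $c_0\alpha'(c_0)=\Theta(R)$. Hence $\Delta/\mu=\Theta(k^{-1/2})$.

Take a Poisson number of reads with mean $\mu+x'\Delta$. The strands are then available independently, each with probability $\alpha(c_0+x'\Delta/N)$. This equals $u(x'+o(1))$, because $\alpha'(c)/\alpha'(c_0)\to1$ when $c/c_0\to1$.

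Also $\mu\ge K$, because $\alpha(c)\le c$. Thus $\Delta/\sqrt\mu=\Omega(\sqrt m)\to\infty$, and the number of reads is $\mu+x'\Delta+o(\Delta)$ with probability $1-o(1)$. Now take $x'=x\pm\eta/2$ and use monotonicity. ∎

## III. Random Access Distribution of the Layered MDS Scheme

### A. The Layered MDS Scheme

The scheme is a punctured relative of irregular product codes [11] and of multi-block interleaved codes [12]. Alternating between local and global decoding is standard for such codes. What we need is a choice of parameters on the scale $\sigma$.

Fix $\delta>0$ and real numbers $z_1\le\dots\le z_L$. Put

$$\gamma_j=\delta Q(z_j),\quad \gamma=\sum_{j=1}^L\gamma_j,\quad s=\lceil\delta\sigma\rceil,\quad g_j=\lceil\gamma_j\sigma/R\rceil,\quad n_0=n-\sum_{j=1}^Lg_j .$$

1. Encode each file by a systematic $[n_0+Ls,k]$ MDS code. Store the first $n_0$ symbols, called its *local strands*.
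2. Split the other $Ls$ symbols of each file into $L$ groups of size $s$. *Layer $j$* consists of the $j$-th groups of all the files. The layers are not stored.
3. Encode layer $j$ by a systematic $[m(s+g_j),ms]$ MDS code, and store its $mg_j$ parity symbols.

Exactly $mn$ strands are stored. Since $s$ and the $g_j$ are $o(n)$, eventually $n_0\ge k$ and every component code has length at most $mn$. Reed–Solomon codes thus suffice when $q\ge mn$, and the resulting code is systematic and linear.

**Lemma 2.** Fix $x$, $a$, and $0\le J\le L$. If $x-\gamma+(j-1)\delta>z_j$ for all $j\le J$, then

$$\liminf\min_{|F|=a}p_F(x)\ge\Phi(x-\gamma+J\delta)^a .$$

*Proof.* Let $B_i$ count the local strands of file $i$ in $S_x$. The $B_i$ are independent binomial variables with mean $k+\sigma(x-\gamma+o(1))$ and variance $(1+o(1))\sigma^2$. By the central limit theorem,

$$\Pr[B_i+js\ge k]\to\Phi(x-\gamma+j\delta).\tag{1}$$

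Once the first $j$ layers are known, every file with $B_i+js\ge k$ is recovered.

By the law of large numbers, with probability $1-o(1)$ the following hold for every $j\le J$:

- The number of files with $B_i+(j-1)s<k$ is $m\big(Q(x-\gamma+(j-1)\delta)+o(1)\big)$.
- The number of parities of layer $j$ in $S_x$ is $ms\big(Q(z_j)+o(1)\big)$.

Suppose this event occurs and the first $j-1$ layers are known. Each recovered file reveals its own group in layer $j$. By the hypothesis, the unknown symbols of layer $j$ are then fewer than its available parities, so layer $j$ is decoded. By induction the first $J$ layers are decoded. The claim follows from (1) and the independence of the $B_i$. ∎

### B. Attaining Every Profile

**Theorem 2.** In the large-archive regime with $q\ge mn$, for every profile $y$ there is a sequence of layered MDS codes with

$$\liminf P_{\mathcal C}(a,x)\ge\Pr[y(Z)<x]^a\qquad\text{for all }a\ge1,\ x\in\mathbb R.\tag{2}$$

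*Proof.* The function $w(z)=z-y(z)$ is nondecreasing and 1-Lipschitz, and $\mathbb E\,w(Z)=0$. Fix $\delta>0$. Choose $A\ge1/\delta$ so large that $\mathbb E\,w(Z_A)\le\delta$, where $Z_A$ is $Z$ clipped to $[-A,A]$.

Let $L=\lfloor(w(A)-w(-A))/\delta\rfloor$. For $j\le L$, let $z_j$ be the least point of $[-A,A]$ with $w(z_j)=w(-A)+j\delta$. Then

$$\gamma=\delta\,\mathbb E\,|\{j:z_j\le Z\}|\le\mathbb E\,w(Z_A)-w(-A)\le\delta-w(-A).$$

Take $z\in[-A,A]$, and put $x=y(z)+3\delta$ and $J=\lfloor(w(z)-w(-A))/\delta\rfloor$. For $j\le J$ we have $z_j\le z$, so

$$x-\gamma+(j-1)\delta\ge y(z_j)+w(-A)+j\delta+\delta=z_j+\delta .$$

Similarly, $x-\gamma+J\delta\ge y(z)+w(z)=z$. Lemma 2 gives

$$\liminf\min_{|F|=a}p_F(y(z)+3\delta)\ge\Phi(z)^a .$$

For $\delta=1/h$, with $h$ an integer, apply this to the finitely many pairs $(a,z)$ with $a\le h$ and $z\in[-h,h]\cap\frac1h\mathbb Z$. Far enough along the sequence, all these bounds hold with error at most $1/h$. Letting $h$ grow slowly, we obtain one sequence of codes with $\liminf\min_{|F|=a}p_F(x)\ge\Phi(z)^a$ whenever $x>y(z)$. Lemma 1 now gives (2). ∎

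## IV. Lower Bounds

Fix any sequence of codes. When the available set is $S_x$, the entropy of the data that is still missing is at least $-xm\sigma$ on average. We show that a guarantee of early retrieval limits the speed at which this entropy can later disappear.

### A. Dividing the Missing Entropy Among the Files

Let the data be uniform, and measure the entropy $\mathsf H$ to base $q$. For $S\subseteq[N]$ and $W\subseteq[m]$, put $h(S,W)=\mathsf H(X_S,U_W)$. This function is monotone and submodular in the pair $(S,W)$, and adding a strand increases it by at most 1. Also $h(\emptyset,W)=k|W|$ and $h(S,[m])=K$. By submodularity,

$$\sum_{j\in S}\big[h(S,W)-h(S\setminus\{j\},W)\big]\le h(S,W)-h(\emptyset,W)\le k(m-|W|).\tag{3}$$

For $s\ge0$, define

$$h_s(S)=\min_{W\subseteq[m]}\big[h(S,W)+s(m-|W|)\big].$$

One may think of $h_s(S)$ as the information held by a decoder that is also given $s$ generic symbols of every file. By submodularity, the minimizing sets are closed under union. Let $W(S,s)$ be the largest one, and note that $W(S,s)=[m]$ for $s\ge k$. The *deficit* of file $i$ is

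$$d_i(S)=\min\{s\ge0:\ i\in W(S,s)\}.$$

The minimum exists because each $W$ is a minimizer on a closed set of values of $s$. The vector of deficits is Fujishige's lexicographically optimal base [13] of the polymatroid $W\mapsto\mathsf H(U_W\mid X_S)$. We prove the properties that we use.

**Lemma 3.**

1. $\sum_i(d_i(S)-s)_+=K-h_s(S)$ for every $s\ge0$.
2. If $S\subseteq S'$, then $d_i(S')\le d_i(S)$ for all $i$, and $\sum_i\big(d_i(S)-d_i(S')\big)\le|S'\setminus S|$.
3. If $S$ recovers file $i$, then $d_i(S)=0$.

*Proof.* Let $S\subseteq S'$ and $s\le s'$, and write $W=W(S,s)$ and $W'=W(S',s')$. Submodularity and the optimality of $W$ give

$$h(S',W\cup W')-h(S',W')\le h(S,W)-h(S,W\cap W')\le s'|W\setminus W'| .$$

So $W\cup W'$ is a minimizer for $(S',s')$, and hence $W\subseteq W'$. This proves that $d_i(S')\le d_i(S)$.

It also shows that the right derivative of $s\mapsto h_s(S)$, which is $m-|W(S,s)|$, equals $|\{i:d_i(S)>s\}|$. Integrating, and using $h_s(S)=K$ for $s\ge k$, gives part 1. At $s=0$ part 1 reads $\sum_id_i(S)=K-\mathsf H(X_S)$, which completes part 2. Finally, if $S$ recovers file $i$, then $\{i\}$ is a minimizer at $s=0$. ∎

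For $s\ge 0$, define

$$f(x,s)=\frac1{m\sigma}\sum_{i=1}^m\mathbb E\big(d_i(S_x)-s\sigma\big)_+,\qquad \bar q(x,s)=\frac1m\sum_{i=1}^m\Pr[d_i(S_x)>s\sigma].$$

Since $\mathsf H(X_S)\le|S|$ and $\mathbb E|S_x|=K+m\sigma x$, we have

$$f(x,0)\ge-x.\tag{4}$$

Directly from the definitions, for $b>0$,

$$f(x,s+b)\ge f(x,s)-b\,\bar q(x,s).\tag{5}$$

The next lemma says that additional random strands are worth no more than the same number of generic symbols, divided equally among the files.

**Lemma 4.** For fixed $x$, $s\ge0$, and $b>0$, we have $f(x+b,s)\ge f(x,s+b)-o(1)$.

*Proof.* Put $\rho=\ln\big(u(x+b)/u(x)\big)$, so that $k\rho=(b+o(1))\sigma$. Fix a set $S$ and delete its elements at independent exponential times of mean 1. Let $S(\tau)$ be the set that remains at time $\tau$. If $S$ is distributed as $S_{x+b}$, then $S(\rho)$ is distributed as $S_x$.

For $W\subseteq[m]$, put $Y_W(\tau)=h(S,W)-h(S(\tau),W)$ and $k_W=k(m-|W|)$. At any moment, each possible jump of $Y_W$ has size in $[0,1]$ and occurs at rate 1. By (3), the sizes sum to at most $k_W$. Since $e^{\lambda c}-1\le(e^\lambda-1)c$ for $c\in[0,1]$ and $\lambda>0$,

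$$\frac{d}{d\tau}\mathbb E\,e^{\lambda Y_W(\tau)}\le(e^\lambda-1)\,k_W\,\mathbb E\,e^{\lambda Y_W(\tau)}.$$

For $\lambda\le1$ it follows that $\mathbb E\exp\big(\lambda(Y_W(\rho)-\rho k_W)\big)\le\exp(\lambda^2\rho K)$.

Let $M=\max_W(Y_W(\rho)-\rho k_W)$. Sum over the $2^m$ sets $W$, apply Jensen's inequality, and take $\lambda=\sigma^{-1/2}$. This gives, uniformly in $S$,

$$\mathbb E M\le m/\lambda+\lambda\rho K=O(m\sqrt\sigma).$$

For every $W$ we have $h(S,W)\le h(S(\rho),W)+k\rho(m-|W|)+M$. Therefore

$$h_{s\sigma}(S)\le h_{s\sigma+k\rho}(S(\rho))+M.$$

Take expectations, and use Lemma 3(1) together with the fact that $f$ is 1-Lipschitz in its second argument. ∎

### B. An Isoperimetric Estimate

Write $\Pr_u$ and $\mathbb E_u$ for the product measure of density $u\in(0,1)$ on subsets of $[N]$, and let $\operatorname{logit}u=\ln\frac u{1-u}$. For fixed $x$ and $b>0$,

$$\operatorname{logit}u(x+b)-\operatorname{logit}u(x)=(1+o(1))\,b\sigma\Big(\frac1k+\frac1{n-k}\Big)=\frac{b+o(1)}\sigma.\tag{6}$$

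We need two facts about product measures, both proved in the appendices. The first is a one-sided inequality of the kind given by Talagrand [14, Section 2.3].

**Lemma 5.** Let $\mathcal A$ be a nonempty family of subsets of $[N]$ that is closed under supersets, and let $\operatorname{dist}(S,\mathcal A)=\min\{|J|:S\cup J\in\mathcal A\}$. If $\theta=\operatorname{logit}v-\operatorname{logit}u>0$, then

$$\mathbb E_v\operatorname{dist}(S,\mathcal A)\le\frac1\theta\ln\frac1{\Pr_u[\mathcal A]}.$$

The second is a version of Bobkov's inequality [15] for biased measures and functions with small increments. Let $I=\varphi\circ\Phi^{-1}$. This function is concave and symmetric about $1/2$, and $I''=-1/I$. For a function $g$ on subsets of $[N]$, put

$$D_jg(S)=g(S\cup\{j\})-g(S\setminus\{j\}),\qquad \Gamma_u(g)=u(1-u)\sum_j(D_jg)^2 .$$

**Lemma 6.** For every $\eta\in(0,\frac12)$ there is $\rho>0$ such that the following holds for all $N$ and $u$. If $g$ takes values in $[\eta,1-\eta]$ and $|D_jg|\le\rho$ for all $j$, then

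$$I(\mathbb E_ug)\le\mathbb E_uI(g)+(1+\eta)\,\mathbb E_u\sqrt{\Gamma_u(g)} .$$

We now raise the density and relax the target at the same time. The idea of balancing a vertex boundary against an influence goes back to Margulis [16], and Tillich and Zémor [17] developed it for decoding error probabilities. Here the exact constant is needed.

**Lemma 7.** Fix $x,z\in\mathbb R$ and $b>0$. Let $d$ be a real function on subsets of $[N]$ with $0\le d(S)-d(S\cup\{j\})\le1$ for all $S$ and $j$. If $\Pr[d(S_x)\le0]\ge\Phi(z)$, then

$$\Pr[d(S_{x+b})\le b\sigma]\ge\Phi(z+2b)-o(1),$$

uniformly in $d$.

The bound is tight when $d$ is the deficit of a file under the local MDS scheme and $z=x$.

*Proof.* Fix $0<\eta<\Phi(z)/4$. Let $\theta$ be the left side of (6), and put $\omega=\sqrt\sigma$ and $\beta=b\sigma-2\sigma^{3/4}$. Then $\beta\theta\to b^2$ and $\omega/\beta\to0$.

Let $\chi(\xi)=1/(1+e^{-\xi})$. For $\tau\in[0,1]$, define $u_\tau$ by $\operatorname{logit}u_\tau=\operatorname{logit}u(x)+\tau\theta$, and set

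$$\xi_\tau=\frac{\sigma^{3/4}+\tau\beta-d}{\omega},\qquad g_\tau=\eta+(1-2\eta)\chi(\xi_\tau),\qquad G(\tau)=\mathbb E_{u_\tau}g_\tau .$$

If $d\le0$ then $\xi_0\ge\sigma^{1/4}$, and if $d>b\sigma$ then $\xi_1\le-\sigma^{1/4}$. So eventually

$$G(0)\ge\Phi(z)-2\eta,\qquad G(1)\le\Pr[d(S_{x+b})\le b\sigma]+2\eta.\tag{7}$$

Introduce the nonnegative functions

$$\kappa=\frac{(1-2\eta)\chi'(\xi_\tau)}\omega,\qquad \Lambda=u_\tau(1-u_\tau)\sum_jD_jg_\tau .$$

Differentiating both the function and the measure gives

$$G'(\tau)=\mathbb E_{u_\tau}[\beta\kappa+\theta\Lambda]\ge0.\tag{8}$$

We bound the two terms of Lemma 6 by this derivative. Changing one strand changes $\xi_\tau$ by at most $1/\omega$, and $|(\ln\chi')'|\le1$. Hence $0\le D_jg_\tau\le e^{1/\omega}\kappa$ pointwise. In particular, the increments tend to 0 uniformly, so Lemma 6 eventually applies. Moreover, $\Gamma_{u_\tau}(g_\tau)\le e^{1/\omega}\kappa\Lambda$, and the AM–GM inequality gives

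$$\sqrt{\Gamma_{u_\tau}(g_\tau)}\le e^{1/(2\omega)}\,\frac{\beta\kappa+\theta\Lambda}{2\sqrt{\beta\theta}}.\tag{9}$$

Next, $\min(\chi,1-\chi)\le2\chi(1-\chi)=2\chi'$. The concavity and symmetry of $I$ therefore give

$$I(g_\tau)\le I(\eta)+2I'(\eta)\,\omega\kappa.\tag{10}$$

By (8), $\mathbb E_{u_\tau}[\omega\kappa]\le(\omega/\beta)G'(\tau)$. Substituting (9) and (10) into Lemma 6, we find that eventually, for all $\tau\in[0,1]$,

$$I(G(\tau))\le I(\eta)+\frac{1+2\eta}{2b}\,G'(\tau).$$

If $G(1)\ge\Phi(z+2b)$, then (7) gives the claim up to $2\eta$. Otherwise $G$ stays in $[\Phi(z)/2,\Phi(z+2b)]$, where $I\ge c$ for some $c=c(z,b)>0$. In that case

$$\frac d{d\tau}\Phi^{-1}(G)=\frac{G'}{I(G)}\ge\frac{2b}{1+2\eta}\Big(1-\frac{I(\eta)}c\Big).$$

Integrate over $[0,1]$, use (7), and let $\eta\to0$. None of the estimates depends on $d$. ∎

### C. The Cost of a Retrieval Guarantee

Call a pair $(x,z)\in\mathbb R^2$ *attained* if there is a fixed $a\ge1$ such that, eventually along the sequence,

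$$p_F(x)\ge\Phi(z)^a\qquad\text{for all }F\text{ with }|F|=a .$$

The recovery events of different files may be strongly correlated, so a single file need not be recovered with probability $\Phi(z)$. The next lemma shows that such correlation does not help.

**Lemma 8.** If $(x,z)$ is attained and $b>0$, then $\limsup\bar q(x+b,b)\le Q(z+2b)$.

*Proof.* Fix $0<\eta<b$ and a number $p$ with $\Phi(z-\eta)<p<\Phi(z)$. Let

$$B=\big\{i:\ \Pr[d_i(S_{x+\eta})\le\eta\sigma]<\Phi(z-\eta)\big\}.$$

We first show that $|B|=O(1)$. Suppose that $B$ is nonempty, and let $\zeta(S)$ be the fraction of the files in $B$ that $S$ recovers. Every set of at most $a$ files is recovered by $S_x$ with probability at least $\Phi(z)^a$. Hence $\mathbb E\,\zeta(S_x)^a\ge\Phi(z)^a$, and the family $\mathcal A=\{S:\zeta(S)\ge p\}$ satisfies

$$\Pr[S_x\in\mathcal A]\ge\Phi(z)^a-p^a>0 .$$

By Lemma 5 and (6), $\mathbb E\operatorname{dist}(S_{x+\eta},\mathcal A)=O(\sigma)$.

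If $S\cup J\in\mathcal A$, then at least $p|B|$ files in $B$ have $d_i(S\cup J)=0$. By Lemma 3(2), at most $|J|/(\eta\sigma)$ of them have $d_i(S)>\eta\sigma$. Take $S=S_{x+\eta}$ and a smallest such $J$, and average:

$$\Phi(z-\eta)|B|\ge\sum_{i\in B}\Pr[d_i(S_{x+\eta})\le\eta\sigma]\ge p|B|-O(1).$$

Thus $|B|=O(1)=o(m)$.

For $i\notin B$, apply Lemma 7 to $d_i-\eta\sigma$, with $(x+\eta,\,z-\eta,\,b-\eta)$ in place of $(x,z,b)$. Its hypothesis on increments holds by Lemma 3(2). Uniformly over these files,

$$\Pr[d_i(S_{x+b})>b\sigma]\le Q(z+2b-3\eta)+o(1).$$

Average over $i$ and let $\eta\to0$. ∎

**Lemma 9.** If $(x,z)$ is attained, there is a constant $C$ such that for every $b>0$,

$$\limsup\big[f(x,0)-f(x+b,0)\big]\le\int_0^bQ(z+\tau)\,d\tau,\qquad \limsup f(x+b,0)\le\frac Cb .$$

*Proof.* Fix a positive integer $J$, and put $\delta=b/(2J)$ and $f_j=f(x+j\delta,j\delta)$. By Lemma 4 and (5),

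$$f_{j+1}\ge f(x+j\delta,(j+2)\delta)-o(1)\ge f_j-2\delta\,\bar q(x+j\delta,j\delta)-o(1).$$

Lemma 4 also gives $f(x+b,0)\ge f_J-o(1)$. Bound $\bar q$ by 1 for $j=0$ and by Lemma 8 for $j\ge1$. Then

$$\limsup\big[f(x,0)-f(x+b,0)\big]\le2\delta+2\delta\sum_{j=1}^{J-1}Q(z+2j\delta)\le2\delta+\int_0^bQ(z+\tau)\,d\tau .$$

Letting $J\to\infty$ proves the first claim.

For the second, let $\mathcal A_i$ be the family of sets that recover file $i$. Lemma 3 gives $d_i(S)\le\operatorname{dist}(S,\mathcal A_i)$, and $\Pr[S_x\in\mathcal A_i]\ge\Phi(z)^a$. By Lemma 5 and (6), the claim holds with $C=a\ln(1/\Phi(z))$. ∎

### D. Proof of Theorem 1

*Part (a).* Let $(x_1,z_1),\dots,(x_L,z_L)$ be attained pairs, and define

$$y_L(z)=\min_{j\le L}\big[x_j+(z-z_j)_+\big].$$

We claim that $\mathbb E\,y_L(Z)\ge0$.

The $j$-th term equals $\max\{x_j,\ z-(z_j-x_j)\}$. After discarding redundant pairs and reordering, we may therefore assume that both $x_j$ and $z_j-x_j$ increase strictly with $j$. Put $x_{L+1}=\infty$. Then $y_L\ge x_1$, and $\Pr[y_L(Z)>\xi]=Q(z_j+\xi-x_j)$ for $x_j\le\xi<x_{j+1}$. Hence

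$$\mathbb E\,y_L(Z)=x_1+\sum_{j=1}^L\int_0^{x_{j+1}-x_j}Q(z_j+\tau)\,d\tau.\tag{11}$$

On the other hand, (4) gives, for every $b>0$,

$$-x_1\le\sum_{j<L}\big[f(x_j,0)-f(x_{j+1},0)\big]+\big[f(x_L,0)-f(x_L+b,0)\big]+f(x_L+b,0).$$

Apply Lemma 9 to each term and let $b\to\infty$. Comparison with (11) proves the claim.

Now let $(x_j,z_j)_{j\ge1}$ be a sequence that is dense in the set of attained pairs. The corresponding functions $y_L$ decrease with $L$. Each is nondecreasing and 1-Lipschitz, so the claim gives $y_L(0)\ge-\mathbb E|Z|$. Their limit $y_\infty$ is therefore finite, nondecreasing, and 1-Lipschitz, and $\mathbb E\,y_\infty(Z)\ge0$ by monotone convergence. The function $y=y_\infty-\mathbb E\,y_\infty(Z)$ is a profile, and

$$y(z)\le x\qquad\text{for every attained pair }(x,z).\tag{12}$$

If no pair is attained, then any profile satisfies (12).

Suppose that (a) fails for this $y$. Then there are $a$, $x$, and $z$ with

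$$\liminf P_{\mathcal C}(a,x)>\Phi(z)^a>\Pr[y(Z)\le x]^a .$$

By Lemma 1, the pair $(x+\eta,z)$ is attained for every $\eta>0$. By (12), $y(z)\le x$. Hence $\Pr[y(Z)\le x]\ge\Phi(z)$, a contradiction.

*Part (b).* Take any sequence of codes that satisfies (2), as provided by Theorem 2. Fix $a$ and $x$, and pass to a subsequence along which $P_{\mathcal C}(a,x)$ tends to its upper limit. Let $\tilde y$ be the profile that part (a) assigns to this subsequence.

By (2), $\Pr[y(Z)<\xi]\le\Pr[\tilde y(Z)\le\xi]$ for all $\xi$. So $\tilde y(Z)$ is stochastically at most $y(Z)$. Both have mean 0, so they have the same law. It follows that $\limsup P_{\mathcal C}(a,x)\le\Pr[y(Z)\le x]^a$. Together with (2), this proves (b). ∎

## V. Comparisons and Evaluations

Throughout this section we work in the large-archive regime with $q\ge mn$. Let

$$\psi(z)=\mathbb E(Z-z)_+=\varphi(z)-zQ(z)>0 .$$

The first corollary answers Problem 2.

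**Corollary 1.** Fix $a\ge1$ and $0<\epsilon<1$, and let $z$ solve $\Phi(z)^a=1-\epsilon$. Then

$$T_\epsilon(n,k;m,a)=\mu-\big(\psi(z)+o(1)\big)\Delta .$$

*Proof.* Suppose that $T_\epsilon\le\mu+x\Delta$ along a subsequence. Theorem 1(a) gives a profile with $\Pr[y(Z)\le x]\ge\Phi(z)$, that is, with $y(z)\le x$. Then $y(Z)\le x+(Z-z)_+$, and taking expectations gives $x\ge-\psi(z)$.

Conversely, for $z'>z$ apply Theorem 2 to the profile $(\,\cdot-z')_+-\psi(z')$. For every $x>-\psi(z')$ it gives $\liminf P_{\mathcal C}(a,x)\ge\Phi(z')^a>1-\epsilon$. Let $z'$ decrease to $z$. ∎

The second corollary decides when several requirements are compatible.

**Corollary 2.** Fix request sizes $a_j$ and real numbers $x_j,z_j$ for $j\in[L]$. There is a sequence of codes with

$$\liminf P_{\mathcal C}(a_j,x_j+\eta)\ge\Phi(z_j)^{a_j}\qquad\text{for all }j\in[L]\text{ and }\eta>0$$

if and only if

$$\mathbb E\min_{j\le L}\big[x_j+(Z-z_j)_+\big]\ge0 .$$

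*Proof.* Let $y_L$ denote the minimum, as a function of $Z$. If the codes exist, Theorem 1(a) gives a profile with $y(z_j)\le x_j$ for all $j$. Then $y\le y_L$, so $\mathbb E\,y_L(Z)\ge0$. Conversely, apply Theorem 2 to the profile $y_L-\mathbb E\,y_L(Z)$. ∎

In particular, for a given $a$, no sequence of codes attains Corollary 1 at two different confidence levels. The two functions $(\,\cdot-z_j)_+-\psi(z_j)$ are distinct and have mean 0, so their minimum has negative mean.

The local MDS scheme is the layered scheme with $L=0$, and its profile is $y(z)=z$. The global MDS scheme has the profile $y=0$, because $|S_x|\ge K$ with probability $1-o(1)$ for every $x>0$. Thus neither scheme can be improved at all confidence levels at once, and neither is optimal at any single level. Table I lists the values.

**Table I.** The limiting value of $x$ for which $\mu+x\Delta$ reads are needed to retrieve one file.

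| Confidence level | Local MDS | Global MDS | Optimum over all codes |
|---|---|---|---|
| 50% | 0 | 0 | −0.399 |
| 90% | 1.282 | 0 | −0.047 |
| 95% | 1.645 | 0 | −0.021 |
| 99% | 2.326 | 0 | −0.003 |

At the optimum, fewer than $mk$ strands are available with high probability, so the archive as a whole cannot be decoded. Each file is nevertheless retrieved with the required probability. The saving over the global scheme is small at high confidence, and the converse shows that no code can save more.

## VI. Random Access for a Fixed Number of Files

The layered scheme relies on averaging over many files. The simulations of [1] use $m=2$, and for fixed $m$ the answer is different.

**Theorem 3.** Let $t=1$. Fix $m\ge2$, $1\le a\le m$, and $0<\epsilon<1/m$. Let $k\to\infty$, with $R$ tending to a limit in $(0,1)$ and $q\ge mn$. Then

$$T_\epsilon(n,k;m,a)=\mu+Q^{-1}(\epsilon)\sqrt V+o(\sqrt k),\qquad V=N\Big(\frac R{1-R}+\ln(1-R)\Big),$$

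and the global MDS scheme attains this value.

*Proof.* Let $T(b)$ be the number of reads needed to see $b$ distinct strands. It is a sum of independent geometric variables, and it is independent of the order in which the strands first appear. Write $\hat b=(b-K)/((1-R)\sqrt V)$, and note that $V=\Theta(k)$.

For bounded $\hat b$, the variable $T(b)$ has mean $\mu+\hat b\sqrt V+O(1)$ and variance $(1+o(1))V$. The central limit theorem and monotonicity in $b$ give, for fixed $z$ and uniformly in $b$,

$$\Pr[T(b)>\mu+z\sqrt V]=Q(z-\hat b)+o(1).\tag{13}$$

The global MDS scheme has $\nu_F\le T(K)$, which proves the upper bound.

For the lower bound it suffices to take $a=1$. Let $S^b$ be the set of the first $b$ distinct strands, and let $\kappa_i$ be the least $b$ for which $S^b$ recovers file $i$. We claim that for fixed $C>0$, with probability $1-o(1)$,

$$\sum_{i=1}^m\max(\hat\kappa_i,-C)\ge-o(1).\tag{14}$$

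Choose integers $b_0$ and $b_1$ with $\hat b_0\to-C$ and $\hat b_1\to mC$. Fix $W\subseteq[m]$ and $b_0<b\le b_1$. Given $S^b,S^{b+1},\dots,S^N$, the $b$-th distinct strand is uniform in $S^b$. By (3), the increment $h(S^b,W)-h(S^{b-1},W)\in[0,1]$ has conditional mean at most

$$\frac{k(m-|W|)}b=\frac{m-|W|}m+O(k^{-1/2}).$$

There are $O(\sqrt k)$ increments and a fixed number of sets $W$. Apply Kolmogorov's maximal inequality for martingales to the centered increments, in reverse order. With probability $1-o(1)$, for all $W$ and all $b_0\le b\le b'\le b_1$,

$$h(S^{b'},W)-h(S^b,W)\le(b'-b)\frac{m-|W|}m+k^{1/3}.\tag{15}$$

If some $\kappa_i$ exceeds $b_1$, then (14) is immediate. Otherwise, cut $[b_0,b_1]$ at the points $\max(\kappa_i,b_0)$. On each piece $[b,b']$, apply (15) with $W$ the set of files that $S^b$ recovers. The left side is then $\mathsf H(X_{S^{b'}})-\mathsf H(X_{S^b})$. Summing over the pieces gives

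$$K-b_0\le\frac1m\sum_i\big(\max(\kappa_i,b_0)-b_0\big)+(m+1)k^{1/3},$$

which proves (14).

Next, any real numbers $v_1,\dots,v_m$ with average $\bar v$ satisfy

$$\sum_iQ(v_i)\ge\min\{1,\ mQ(\bar v)\}.\tag{16}$$

Indeed, if the sum is below 1, then $v_i+v_j>0$ for all $i\ne j$. For $c>0$, the function $Q(c+r)+Q(c-r)$ increases with $r\ge0$. So replacing two of the numbers by their average does not increase the sum. Repeating this with the largest and smallest numbers drives all of them to $\bar v$, which proves (16).

Apply (16) with $v_i=z-\max(\hat\kappa_i,-C)$. We have $Q(z-\hat\kappa_i)\ge Q(v_i)-Q(z+C)$, and (14) gives $\bar v\le z+o(1)$ with probability $1-o(1)$. Since $\nu_{\{i\}}=T(\kappa_i)$, equation (13) yields

$$\max_i\Pr[\nu_{\{i\}}>\mu+z\sqrt V]\ge\min\{1/m,\ Q(z)\}-Q(z+C)-o(1).$$

For $z<Q^{-1}(\epsilon)$ and large enough $C$, the right side eventually exceeds $\epsilon$. ∎

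## VII. Conclusion and Future Work

For many large files, rates bounded away from 1, and alphabets of size at least $mn$, the optimal worst-case retrieval distributions are described by the mean-zero monotone contractions of a Gaussian. This determines the optimal coverage depth at every fixed confidence level up to $o(\Delta)$ reads. For a fixed number of large files and noiseless reads, the global MDS scheme is optimal to second order once the failure probability is below $1/m$.

Our results are asymptotic, and we give no explicit error terms at finite lengths such as those simulated in [1]. The full set of optimal distributions for fixed $m$ remains open. So do the extensions to files with different priorities, to recovery that depends on the stored data, and to noise models in which a read reveals only part of a strand.

## Appendix A: Proof of Lemma 5

By Jensen's inequality, it suffices to show that

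$$\Pr\nolimits_u[\mathcal A]\cdot\mathbb E_v\,e^{\theta\operatorname{dist}(S,\mathcal A)}\le1 .$$

We use induction on $N$. The case $N=0$ is trivial.

Let $\mathcal A_0\subseteq\mathcal A_1$ be the sections of $\mathcal A$ without and with the element $N$. Let $a_0\le a_1$ be their $\Pr_u$-measures, so that $a_1>0$. Write $S'=S\setminus\{N\}$.

If $N\in S$, then $\operatorname{dist}(S,\mathcal A)=\operatorname{dist}(S',\mathcal A_1)$. Otherwise the distance is at most $1+\operatorname{dist}(S',\mathcal A_1)$, and it is also at most $\operatorname{dist}(S',\mathcal A_0)$ when $\mathcal A_0$ is nonempty. Put $r=\max(a_0/a_1,e^{-\theta})$. By the induction hypothesis,

$$\mathbb E_v\,e^{\theta\operatorname{dist}(S,\mathcal A)}\le\frac1{a_1}\Big(v+\frac{1-v}r\Big),\qquad\text{while}\qquad \Pr\nolimits_u[\mathcal A]\le a_1\big(u+(1-u)r\big).$$

The product of the two right sides is convex in $r$. It equals 1 both at $r=1$ and at $r=e^{-\theta}=\frac{u(1-v)}{v(1-u)}$, so it is at most 1 between them. ∎

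## Appendix B: Proof of Lemma 6

Put $C=(1+\eta)^2$. Following the induction in [15], we prove the stronger inequality

$$I(\mathbb E_ug)\le\mathbb E_u\sqrt{I(g)^2+C\,\Gamma_u(g)}.\tag{17}$$

Let $N=1$. Then $\Gamma_u(g)$ is the constant $v=\operatorname{Var}g\le\rho^2$. Let $I_-$ and $I_+$ be the minimum and maximum of $I$ on the interval between the two values of $g$. Since $I''=-1/I$, Taylor's theorem gives

$$\mathbb E_uI(g)\ge I(\mathbb E_ug)-\frac v{2I_-}.$$

Also, pointwise,

$$\sqrt{I(g)^2+Cv}-I(g)\ge\frac{Cv}{2\sqrt{I_+^2+C\rho^2}} .$$

The function $I$ is positive and uniformly continuous on $[\eta,1-\eta]$, and $C>1$. Hence $\sqrt{I_+^2+C\rho^2}\le CI_-$ once $\rho$ is small enough in terms of $\eta$ alone. This proves (17) for $N=1$.

For $N>1$, let $\mathbb E'$ denote the average over the first $N-1$ coordinates, and let $\Gamma'$ be their contribution to $\Gamma_u$. As a function of the last coordinate, $\mathbb E'g$ satisfies the hypotheses of the lemma. The case $N=1$ therefore gives

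$$I(\mathbb E_ug)\le\mathbb E_u\sqrt{I(\mathbb E'g)^2+Cu(1-u)(\mathbb E'D_Ng)^2}.$$

By the induction hypothesis, $I(\mathbb E'g)\le\mathbb E'\sqrt{I(g)^2+C\,\Gamma'(g)}$. Substituting this, and using the triangle inequality $\sqrt{(\mathbb E'A)^2+(\mathbb E'B)^2}\le\mathbb E'\sqrt{A^2+B^2}$, we obtain (17). ∎
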